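# Co-evolution by contraction: A short proof and a correction of a stability certificate for linear systems steered by noncooperative agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Simonetto proposed a matrix inequality to certify that a linear system, in feedback with a strongly monotone generalized Nash game, converges exponentially to a co-evolutionary equilibrium. We give a short elementary proof, for a Lipschitz pseudo-gradient, closed convex feasible sets and a closed invariant state set. It yields the original certificate when the feasible set is independent of the state, and more generally whenever the sensitivity estimate used in the original proof is true. For arbitrary state-dependent constraints the theorem is false as printed, and a box constraint on the state suffices to break it. For constraints that are jointly linear in the state and the decisions, the same proof restores the theorem with an explicit correction to one constant.

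**Index Terms.** Noncooperative systems, contraction mappings, variational inequalities.

## I. Introduction

In markets and other socio-technical systems, competing providers react to the state of a population of users and move that state through their decisions. Fabiani and Simonetto [1] describe this loop by a linear time-invariant (LTI) system whose input is determined by a generalized Nash equilibrium (GNE). Their main result [1, Th. 3.3] asserts that one matrix inequality guarantees feasibility and exponential convergence of the loop.

We prove this result by showing that the closed-loop map is a contraction. The printed statement cannot be proved for all the state-dependent constraints it allows, as the following example shows.

### A. Motivating example: a certified loop that oscillates

A single agent drives the system $x^+=y$, with $x,y\in[0,2]$. It minimizes $\frac12y^2$ subject to $x+y\ge1$, so

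$$x^+=\max\{0,\,1-x\}.$$

The trajectory starting from $0$ is $0,1,0,1,\dots$

Yet all the hypotheses of [1, Th. 3.3] hold. In the notation of §II, we have $A=0$, $B=K=Q_1=1$, $\bar x_1=0$ and $f_1=0$, and $y=3/2$ is a Slater point at every state. We may take $\eta=\ell=1$ and any $\theta>0$. The certificate, which is (7) below with $\gamma=\theta/\eta$, reads

$$\operatorname{diag}(\lambda\theta^2-\rho^2X,\;X-\lambda)\preccurlyeq0 .$$

It holds with $\theta=\rho=1/2$ and $X=\lambda=1$.

The faulty step is [1, Lemma 2.4(ii)], which claims that the equilibrium is $(\theta/\eta)$-Lipschitz in the state. This constant accounts for the effect of the state on the costs but omits its effect on the constraints.

### B. Related work and summary of contribution

The only proof of the theorem known to us is the one in [1]. It appeals to Dini's implicit function theorem for the sensitivity estimate, and to the integral quadratic constraint theorem of Lessard, Recht and Packard [2, Th. 4] for convergence. The existence of a closed-loop equilibrium is presupposed. For receding-horizon games with fixed input constraints, Hall et al. [3] give a related dissipativity certificate, and Tatarenko and Bemporad [4, Prop. 1] obtain an equilibrium from Brouwer's theorem.

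Reading a matrix inequality as a contraction condition is a known idea [5]. The closest statement is that of Shima, Davydov and Bullo [6, Th. 2] on discrete-time Lur'e systems; see also [7, Lemma 3]. There, the bound on the nonlinearity is a hypothesis.

Such a bound is classically obtained by adding two variational inequalities; see [8], [9] for the sensitivity theory. Lipschitz dependence on a moving polyhedron is due to Daniel [10] for quadratic programs and to Yen [11] for variational inequalities, and our constant $\nu$ is of Hoffman type [12]. We recall the use of shifted test points from [10], and a bound of the form $\ell\nu/\eta$ from Nesterov and Scrimali [13]. These last two attributions are from memory, and we claim priority for neither idea.

Our contributions are as follows.

- We give a self-contained proof of [1, Th. 3.3] for fixed constraints, and for every instance in which the sensitivity estimate of [1] is true. It needs no implicit function theorem, no integral quadratic constraints and no separate argument for the existence of a closed-loop equilibrium. With fixed constraints each step is classical, and the simplification is that these steps suffice.
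- One exchange inequality treats fixed and moving constraints together and exhibits the term missing from [1]. It gives an explicit valid certificate for jointly linear constraints.
- We show that the estimate of [1] holds for all admissible costs only if the feasible set is constant, and that state constraints alone can invalidate the printed theorem.

Proofs are collected in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_X^2=v^\top Xv$ for $X\succ0$. The matrix $H_J$ consists of the rows of $H$ indexed by $J$. If these rows are linearly independent, $H_J^\dagger=H_J^\top(H_JH_J^\top)^{-1}$.

*1) Projections:* The projection $P_{\mathcal D}$ onto a nonempty closed convex set $\mathcal D$ is nonexpansive. A point $q\in\mathcal D$ equals $P_{\mathcal D}(v)$ if and only if $\langle q-v,z-q\rangle\ge0$ for all $z\in\mathcal D$.

*2) Banach's principle:* A map of a nonempty closed subset of $\mathbb R^n$ into itself, with Lipschitz constant less than one in some norm, has exactly one fixed point.

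## II. Problem description and preliminaries

### A. Mathematical formulation

The model is that of [1]. Agent $i\in\{1,\dots,N\}$ chooses $y_i$ in a compact convex set $\mathcal Y_i$. The profile $y=(y_i,y_{-i})\in\mathbb R^p$ generates the input $u=Ky=\sum_iK_iy_i$ of an LTI system with state $x\in\mathcal X\subseteq\mathbb R^n$:

$$x^+=Ax+Gy,\qquad G:=BK. \tag{1}$$

With $\mathcal Y=\prod_i\mathcal Y_i$ and coupling constraints $\Omega(x)$, the feasible set is $\mathcal C(x):=\Omega(x)\cap\mathcal Y$. Subject to $y\in\mathcal C(x)$, agent $i$ minimizes over $y_i$ the cost

$$J_i(y,x)=\tfrac12\|Ax+Gy-\bar x_i\|_{Q_i}^2+f_i(y),\qquad Q_i\succ0 . \tag{2}$$

A GNE at $x$ is a profile in $\mathcal C(x)$ at which no agent can lower its cost by a feasible unilateral deviation.

**Definition 2.1** (Co-evolutionary equilibrium [1]). A pair $(x^*,y^*)$ with $x^*\in\mathcal X$ is a *co-evolutionary equilibrium* if $y^*$ is a GNE at $x^*$ and $(I-A)x^*=Bu^*$ for some $u^*$. □

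### B. Technical preliminaries

Let $F(y,x)=\operatorname{col}((\nabla_{y_i}J_i(y,x))_i)$ be the pseudo-gradient. By (2),

$$F(y,x)-F(y,x')=M(x-x'),\qquad M:=\operatorname{col}((K_i^\top B^\top Q_iA)_i).$$

At state $x$, the agents select a solution of the variational inequality

$$y\in\mathcal C(x),\qquad\langle F(y,x),z-y\rangle\ge0\quad\text{for all }z\in\mathcal C(x). \tag{3}$$

**Standing Assumption 2.2.** The set $\mathcal X$ is nonempty and closed. There are constants $\ell\ge\eta>0$ and $\theta\ge\|M\|$ such that, for every $x\in\mathcal X$:

- (i) each $J_i$ is convex and $C^1$ in $y_i$;
- (ii) $\mathcal C(x)$ is nonempty, closed and convex;
- (iii) $F(\cdot,x)$ is $\ell$-Lipschitz on $\mathcal Y$, and $\langle F(y,x)-F(y',x),y-y'\rangle\ge\eta\|y-y'\|^2$ for all $y,y'\in\mathcal Y$;
- (iv) $Ax+Gy\in\mathcal X$ whenever $y$ solves (3). □

These are the assumptions of [1], with Slater's condition dropped and the closedness and convexity tacitly used there written out. In [1, Rem. 3.2], item (iv) is enforced by including the constraint $Ax+Gy\in\mathcal X$ in $\Omega(x)$. It is automatic if $\mathcal X=\mathbb R^n$. The next lemma does not use it.

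**Lemma 2.3** (Exchange).

(i) For each $x\in\mathcal X$, problem (3) has a unique solution $s(x)$, which is a GNE at $x$.

(ii) For $x,x'\in\mathcal X$, there is a shortest vector $w$ such that $s(x')+w\in\mathcal C(x)$ and $s(x)-w\in\mathcal C(x')$. It satisfies

$$\eta\,\|s(x)-s(x')\|\le\theta\,\|x-x'\|+\ell\,\|w\|. \tag{4}$$

If $\mathcal C(x)=\mathcal C(x')$, then $w=0$. □

The following bound is needed only for moving constraints.

**Proposition 2.4.** Suppose that

$$\mathcal C(x)=\{y\mid Hy\le b+Ex\}\quad\text{for all }x\in\mathcal X. \tag{5}$$

Let $\nu:=\max_J\|H_J^\dagger E_J\|$, where $J$ ranges over the nonempty index sets for which $H_J$ has linearly independent rows. Then $\|w\|\le\nu\|x-x'\|$ in Lemma 2.3(ii). □

Form (5) covers linear local and coupling constraints, together with polyhedral state constraints included in $\Omega(x)$.

## III. Closed-loop analysis

### A. Preliminary discussion

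From $x_0\in\mathcal X$, the procedure in [1, Alg. 1] generates

$$y_k=s(x_k),\qquad x_{k+1}=T(x_k),\qquad\text{where } T(x):=Ax+Gs(x). \tag{6}$$

The analysis in [1] compares a state with a presumed equilibrium. We compare two arbitrary states, so that one estimate gives both the equilibrium and the rate.

### B. Certificates

**Theorem 3.1.** Let Standing Assumption 2.2 hold, let $K$ be fixed, and suppose that one of the following applies:

- (a) $\mathcal C(x)$ is independent of $x$, and $\gamma=\theta/\eta$;
- (b) $\mathcal C(x)$ has the form (5), and $\gamma=(\theta+\ell\nu)/\eta$;
- (c) $\gamma$ is any Lipschitz constant of $s$ on $\mathcal X$.

Assume that there exist $X\succ0$, $\lambda\ge0$ and $\rho\in[0,1)$ with

$$\begin{bmatrix}A^\top XA-\rho^2X&A^\top XG\\G^\top XA&G^\top XG\end{bmatrix}+\lambda\begin{bmatrix}\gamma^2I&0\\0&-I\end{bmatrix}\preccurlyeq0 . \tag{7}$$

Then $I-A$ is invertible, and there is a co-evolutionary equilibrium $(x^*,y^*)$ with

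$$y^*=s(x^*),\qquad x^*=(I-A)^{-1}BKy^*,$$

such that every trajectory of (6) satisfies, for all $k\ge0$,

$$(x_k,y_k)\in\mathcal X\times\mathcal C(x_k),\qquad\|x_k-x^*\|_X\le\rho^k\|x_0-x^*\|_X,\qquad\|y_k-y^*\|\le\gamma\|x_k-x^*\|.$$

□

**Remark 3.2.** With $\gamma=\theta/\eta$, inequality (7) is exactly the certificate of [1], and we obtain all the conclusions of [1, Th. 3.3] with the same rate. Case (c) covers every instance in which [1, Lemma 2.4(ii)] is true.

One might instead grant only [1, Eq. (7)], namely $\|s(x)-s(x^*)\|\le(\theta/\eta)\|x-x^*\|$ for a given fixed point $x^*$ of $T$. Our proof then applies with $x'=x^*$, without Banach's principle. Hence no case in which the original argument is valid is lost. □

### C. Discussion of the conditions in Theorem 3.1

The stability of $A$, assumed in [1], follows from (7).

The correction in case (b) cannot be replaced by $\gamma=(\theta+c\ell\nu)/\eta$ for any universal $c\in[0,1)$. In §I-A we have $\eta=\ell=\nu=1$, and (7) is feasible for every $\gamma\in[0,1)$. Choosing $0<\theta<1-c$ would therefore certify an oscillating loop.

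Moreover, case (a) is exactly the class of constraints for which the estimate of [1] holds regardless of the costs.

**Proposition 3.3.** Fix all the data except the functions $f_i$. The map $s$ is $(\theta/\eta)$-Lipschitz for every choice of the $f_i$ and of constants satisfying Standing Assumption 2.2(i)–(iii) if and only if $\mathcal C(x)$ is independent of $x\in\mathcal X$. □

## IV. Case study: Two agents and a box constraint on the state

One might hope that the printed theorem survives when $\Omega(x)$ encodes only the state constraint. It does not, because a stable linear system can oscillate under saturation, a well-known phenomenon [14].

Take two agents with scalar decisions, and let

$$A=\begin{bmatrix}-4&2\\-8&4\end{bmatrix},\qquad B=K=Q_1=Q_2=I_2,\qquad\bar x_i=0,\qquad f_i(y)=\tfrac{999}{2}y_i^2,$$

$$\mathcal X=[-1,1]^2,\qquad\mathcal Y_i=[-13,13],\qquad\Omega(x)=\{y\mid Ax+y\in\mathcal X\}.$$

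**Proposition 4.1.** These data satisfy all the hypotheses of [1, Th. 3.3], with $\theta=10$, $\eta=\ell=1000$ and $\rho=1/2$. The trajectory of (6) from $x_0=(1,1)^\top$ is $x_k=(-1)^kx_0$. □

## V. Conclusion

Under Standing Assumption 2.2, the certificate of [1] makes the closed loop a contraction, provided its gain is a Lipschitz constant of the equilibrium map. The original gain $\theta/\eta$ is valid for fixed constraints and can fail for moving ones. For jointly linear constraints, $(\theta+\ell\nu)/\eta$ is valid. We have not revisited the synthesis results of [1], which rely on the same sensitivity estimate.

## Appendix

*Proof of Lemma 2.3:* (i) Put $t=\eta/\ell^2$. The solutions of (3) are the fixed points of $y\mapsto P_{\mathcal C(x)}(y-tF(y,x))$ on $\mathcal C(x)$. The squared Lipschitz constant of this map is at most $1-2t\eta+t^2\ell^2=1-\eta^2/\ell^2<1$, so there is exactly one solution $y$. If $z\in\mathcal C(x)$ differs from $y$ only in block $i$, convexity gives

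$$J_i(z,x)-J_i(y,x)\ge\langle F(y,x),z-y\rangle\ge0 .$$

(ii) Write $y=s(x)$, $y'=s(x')$, $d=x-x'$ and $e=y-y'$. The set

$$\mathcal W=\{v\mid y'+v\in\mathcal C(x),\ y-v\in\mathcal C(x')\}$$

is closed and convex. It contains $e$, and it contains $0$ if $\mathcal C(x)=\mathcal C(x')$. Its shortest element $w=P_{\mathcal W}(0)$ satisfies $\langle w,e-w\rangle\ge0$, whence $\|e-w\|\le\|e\|$.

Test (3) at $x$ with $z=y'+w$ and at $x'$ with $z=y-w$, and add. With $\Delta=F(y,x)-F(y',x)$, this gives $\langle\Delta+Md,\,e-w\rangle\le0$. Therefore

$$\eta\|e\|^2\le\langle\Delta,e\rangle\le\langle\Delta,w\rangle-\langle Md,e-w\rangle\le\big(\ell\|w\|+\theta\|d\|\big)\|e\|,$$

which proves (4). ∎

*Proof of Proposition 2.4:* Keep the notation above, and assume $w\ne0$. The set $\mathcal W$ is defined by $\underline c\le Hv\le\bar c$, where feasibility of $y$ and $y'$ gives

$$\underline c:=Hy-b-Ex'\ \le\ Ed\ \le\ b+Ex-Hy'=:\bar c .$$

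By the Karush–Kuhn–Tucker conditions for linear constraints, the shortest element $w$ is a nonnegative combination of inward normals of active constraints. By Carathéodory's theorem for cones, these normals can be chosen linearly independent. Thus $w=H_J^\top\mu$, where $H_J$ has independent rows, $H_jw=\underline c_j$ if $\mu_j>0$, and $H_jw=\bar c_j$ if $\mu_j<0$. In both cases $\mu_jH_jw\le\mu_jE_jd$. Since $H_JH_J^\dagger=I$,

$$\|w\|^2=\mu^\top H_Jw\le\mu^\top E_Jd=\langle w,H_J^\dagger E_Jd\rangle\le\nu\|w\|\|d\|.$$

Dividing by $\|w\|$ proves the claim. ∎

*Proof of Theorem 3.1:* For $x,x'\in\mathcal X$, put $d=x-x'$ and $e=s(x)-s(x')$. Then $\|e\|\le\gamma\|d\|$: this follows from (4) in case (a), from (4) and Proposition 2.4 in case (b), and by hypothesis in case (c). Evaluating the quadratic form (7) at $\operatorname{col}(d,e)$ gives

$$\|Ad+Ge\|_X^2\le\rho^2\|d\|_X^2+\lambda\big(\|e\|^2-\gamma^2\|d\|^2\big). \tag{8}$$

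The last term is nonpositive, so $\|T(x)-T(x')\|_X\le\rho\|x-x'\|_X$.

By Standing Assumption 2.2(iv), $T$ maps the closed set $\mathcal X$ into itself. Hence all iterates are feasible, and $T$ has a unique fixed point $x^*\in\mathcal X$. Set $y^*=s(x^*)$. Taking $(x,x')=(x_k,x^*)$ above and iterating gives both convergence estimates.

The fixed-point equation reads $(I-A)x^*=BKy^*$. By Lemma 2.3(i), $(x^*,y^*)$ is therefore a co-evolutionary equilibrium with $u^*=Ky^*$. Finally, the upper-left block of (7) gives $\|Av\|_X\le\rho\|v\|_X$ for all $v$, so $A$ is Schur stable and $I-A$ is invertible. ∎

*Proof of Proposition 3.3:* Sufficiency is Lemma 2.3(ii). For necessity, fix $x,x'\in\mathcal X$, $z\in\mathcal C(x)$ and $r>0$. With this $x$ held fixed, choose

$$f_i(y)=\tfrac r2\|y_i-z_i\|^2-\tfrac12\|Ax+Gy-\bar x_i\|_{Q_i}^2 .$$

At any state $\xi$ we then have $F(y,\xi)=r(y-z)+M(\xi-x)$. So items (i)–(iii) hold with $\eta=\ell=r$ and with $\theta$ independent of $r$, and $s(x)=z$. The assumed estimate gives

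$$\operatorname{dist}(z,\mathcal C(x'))\le\|s(x)-s(x')\|\le\theta\|x-x'\|/r .$$

Letting $r\to\infty$ shows that $\mathcal C(x)\subseteq\mathcal C(x')$. The reverse inclusion follows by symmetry. ∎

*Proof of Proposition 4.1:* We have $A^2=0$, $\|A\|=10$ and $F(y,x)=1000y+Ax$. Thus $A$ is Schur stable, the costs are smooth and convex, and the stated constants are valid. Since $\|Ax\|_\infty\le12$ on $\mathcal X$, we have $\mathcal C(x)=\mathcal X-Ax$, and $-Ax$ is a Slater point.

Take $X=I+8A^\top A$ and $\lambda=2500$, so that $A^\top XA=A^\top A$ and $\|X\|=801$. For all $d,e\in\mathbb R^2$,

$$\|Ad+e\|_X^2\le2\|Ad\|^2+1602\|e\|^2\le2\|Ad\|^2+2500\|e\|^2=\tfrac14\|d\|_X^2+\lambda\big(\|e\|^2-10^{-4}\|d\|^2\big).$$

This is (8) for all $(d,e)$, which is equivalent to (7), with $\gamma=\theta/\eta=1/100$ and $\rho=1/2$.

By (3), $s(x)=P_{\mathcal X-Ax}(-Ax/1000)$, so $T(x)=P_{\mathcal X}(0.999Ax)$. As $Ax_0=(-2,-4)^\top$, we obtain $T(\pm x_0)=\mp x_0$. ∎
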